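# Sharp Bounds on Power-weighted Nearest Neighbor Distances for Euclidean Samples of Given Diameter

Claude

*Autonomous unpublished manuscript*

For a finite sample of diameter $D$ in $n$-dimensional Euclidean space, the sum of the $n$-th powers of the $k$-th nearest neighbor distances is shown to be at most $(n+1)kD^n$. This holds for every $n$ and $k$, with equality only for $k$ copies of the vertices of a regular simplex. It replaces the factor $2^n$ in the bound of Liitiäinen, Lendasse and Corona by the best possible one. For samples in a Euclidean ball of diameter $D$ and $n\ge 9$, the best factor is shown to be $2$. The main tool is a Rankin-type inequality for indefinite matrices, proved by a heat flow.

Keywords: nearest neighbor distances, diameter, regular simplex, heat flow

## 1. Introduction

Let $x_1,\dots,x_M$ be points of $\mathbb R^n$, not necessarily distinct, whose mutual distances are at most $D>0$. For $1\le k<M$, the $k$-th nearest neighbor distance $d_{i,k}$ is the $k$-th smallest of the $M-1$ numbers $|x_i-x_j|$, $j\ne i$. The norm is Euclidean unless stated otherwise. We ask how large the mean

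$$\delta_{M,k,\alpha}=\frac1M\sum_{i=1}^M d_{i,k}^\alpha$$

can be. Bounds that hold for every configuration are useful in nonparametric statistics and in the study of particle systems, because they need no assumption on how the points were generated.

Liitiäinen *et al.* (2008) showed that the open balls with centers $x_i$ and radii $d_{i,k}/2$ cover no point more than $k$ times. A comparison of volumes then gives

$$\sum_{i=1}^M d_{i,k}^n\le 2^nkD^n. \tag{1.1}$$

Their Corollary 2.2 states this for a sample in a ball of diameter $D=\sqrt n$, and the isodiametric inequality extends it to any sample of diameter $D$. Fine grids show that the sum is unbounded for any exponent below $n$. In the $l^\infty$-norm, the vertices of a cube show that the factor $2^n$ is optimal. Our main result determines the optimal factor in the Euclidean norm.

**Theorem 1.1.** *For all $n\ge1$ and $1\le k<M$,*

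$$\sum_{i=1}^M d_{i,k}^n\le (n+1)kD^n. \tag{1.2}$$

*Equality holds if and only if the sample consists of exactly $k$ copies of each of the $n+1$ vertices of a regular simplex with edge length $D$. Consequently, for $0<\alpha\le n$,*

$$\delta_{M,k,\alpha}\le D^\alpha\Big(\frac{(n+1)k}{M}\Big)^{\alpha/n}.$$

While (1.1) improves on the trivial estimate $d_{i,k}\le D$ only when $M>2^nk$, inequality (1.2) does so as soon as $M>(n+1)k$. It contains the classical fact that at most $n+1$ points of $\mathbb R^n$ are equidistant. Sharp analogues hold in hyperbolic space and, for diameters up to $\pi/2$, on the sphere (Corollary 3.4).

Under the original hypothesis that the sample lies in a ball, the factor is smaller still.

**Theorem 1.2.** *If $n\ge9$ and the sample lies in a closed Euclidean ball of diameter $D$, then*

$$\sum_{i=1}^M d_{i,k}^n\le 2kD^n.$$

*Equality holds for $k$ copies of each endpoint of a diameter. In particular, the maximum over samples in the unit cube is $2kn^{n/2}$ for $n\ge9$.*

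The closest earlier results concern $k=1$ and a prescribed container. Pinelis (2019) found the exact bound for a rectangle, and Xia & Liu (2009) obtained $D^2/0.3972$ for a disk. In higher dimensions the sum is dominated by the power-weighted length of a tour, studied by Bollobás & Meir (1992) and Balogh *et al.* (2024). The strongest result we know is that of Gordeev (2026), who obtains the factors $2e(n+1)$ and $2+o(1)$ for tours in the cube. His proof of the first also applies to a ball. Combined with the theorem of Jung (1901), which places a set of diameter $D$ in a ball of radius $D\sqrt{n/(2n+2)}$, it gives a factor of order $n2^{n/2}$ in (1.2).

The density method of Blichfeldt (1929) and Rankin (1955), applied in Jung's ball, reduces this factor to order $n^{3/2}$ (see Section 4). However, no argument that uses only the enclosing ball can reach $n+1$ in high dimensions: a cross-polytope inscribed in Jung's ball has $\sum d_{i,1}^n>1.2\,nD^n$. The regular simplex is known to be extremal for the variance under a diameter constraint (Lim & McCann 2019), but we know of no earlier sharp bound on nearest neighbor sums under this constraint in general dimension.

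Our proof encodes the upper and lower bounds on the distances in one matrix with small off-diagonal entries and at most $n+1$ positive eigenvalues. If it were a Gram matrix, we could average over a sphere as Rankin did. In general it is indefinite, and the main step is to prove that the averaged inequality remains true. We do this by monotonicity along a heat flow, a technique used for other sharp inequalities on the sphere by Carlen *et al.* (2004).

## 2. An Upper Bound for Indefinite Matrices

Fix $n\ge1$ and let $T$ be the first coordinate of a uniform random point of the sphere $S^n\subset\mathbb R^{n+1}$. The density of $T$ is proportional to $(1-t^2)^{n/2-1}$. Thus $T^2$ has mean $1/(n+1)$ and density

$$\beta_n^{-1}y^{-1/2}(1-y)^{n/2-1},\qquad 0<y<1,$$

where $\beta_n=\mathrm B(1/2,n/2)$ is a value of the Beta function. We write $x_+=\max(x,0)$ and count eigenvalues with multiplicity.

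### (*a*) *The Heat Flow*

We use the following form of the maximum principle.

**Lemma 2.1.** *Let $Z$ be compact and let $\Phi$ be continuous on $[0,\infty)\times Z$. Suppose that $\partial_\tau\Phi(\tau,z)$ exists and is nonpositive whenever $\tau>0$ and $z$ maximizes $\Phi(\tau,\cdot)$. Then $\Phi(\tau,z)\le\max\Phi(0,\cdot)$ for all $\tau$ and $z$.*

*Proof.* Otherwise, for some $\tau_1>0$ and some small $\eta>0$, the function $\Phi-\eta\tau$ attains its maximum over $[0,\tau_1]\times Z$ at a point with $\tau>0$. At that point $\partial_\tau\Phi\ge\eta$, a contradiction. □

The Laplacian of $S^n$ acts on functions of one coordinate by

$$Lf=(1-t^2)f''-ntf'.$$

It does not increase the degree of a polynomial, so $e^{\tau L}f$ is defined for polynomials by a matrix exponential. Differentiation gives

$$(Lf)'=(1-t^2)f'''-(n+2)tf''-nf', \tag{2.1}$$

$$(Lf)''=(1-t^2)f''''-(n+4)tf'''-(2n+2)f''. \tag{2.2}$$

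**Lemma 2.2.** *Let $f$ be an even polynomial with $f''>0$ on $[-1,1]$. Then $e^{\tau L}f$ has the same properties for every $\tau\ge0$, and it converges to the constant $E[f(T)]$ as $\tau\to\infty$.*

*Proof.* We have $Lt^j=j(j-1)t^{j-2}-j(j+n-1)t^j$. Hence $L$ preserves evenness and is triangular with the distinct eigenvalues $-j(j+n-1)$, $j\ge0$. It follows that $e^{\tau L}f$ tends to a constant. The identity

$$(1-t^2)^{n/2-1}Lf=\big((1-t^2)^{n/2}f'\big)'$$

shows that the flow preserves $E[f(T)]$, which identifies the constant.

By (2.2), the function $h=e^{(2n+2)\tau}(e^{\tau L}f)''$ satisfies

$$\partial_\tau h=(1-t^2)h''-(n+4)th'.$$

At an interior minimum of $h(\tau,\cdot)$ we have $h'=0$ and $h''\ge0$. At a minimum with $t=\pm1$ we have $th'\le0$. In both cases $\partial_\tau h\ge0$, so Lemma 2.1 applied to $-h$ shows that $h$ stays positive. □

### (*b*) *An Averaging Inequality*

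For a continuous function $f$ on $[-1,1]$, put $f^*(a)=\max_{|t|\le1}(at-f(t))$.

**Theorem 2.3.** *Let $A$ be a real symmetric $N\times N$ matrix with unit diagonal and at most $n+1$ positive eigenvalues, and put $Q(a)=\sqrt{(a^{\mathsf T}Aa)_+}$. If $f_1,\dots,f_N$ are continuous, even and convex on $[-1,1]$, then*

$$\sum_{i=1}^N E[f_i(T)]\le\sup_{a\in\mathbb R^N}\Big(Q(a)-\sum_{i=1}^N f_i^*(a_i)\Big). \tag{2.3}$$

If $A$ is the Gram matrix of unit vectors $v_i\in\mathbb R^{n+1}$, the right side equals $\max_{|y|\le1}\sum f_i(\langle y,v_i\rangle)$, and (2.3) says that an average is at most a maximum. The theorem allows any number of negative eigenvalues.

*Proof.* Changing one $f_i$ by at most $\eta$ in the uniform norm changes each side by at most $\eta$. Bernstein polynomials on $[-1,1]$ preserve evenness and convexity. After adding a small multiple of $t^2$, we may therefore assume that each $f_i$ is an even polynomial with $f_i''>0$ on $[-1,1]$.

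Write $g_i=e^{\tau L}f_i$. For $t\in[-1,1]^N$ define

$$\Phi(\tau,t)=Q(a)+\sum_{i=1}^N\big(g_i(t_i)-t_ia_i\big),\qquad a_i=g_i'(t_i).$$

We verify the hypothesis of Lemma 2.1. Fix $\tau$ and a maximizer $t$. Below, the derivatives of $g_i$ are evaluated at $t_i$.

By Lemma 2.2, the map $t_i\mapsto a_i$ is an increasing diffeomorphism of $[-1,1]$ onto an interval $J_i$ symmetric about zero. In the variables $a\in\prod J_i$ we have

$$\Phi=Q(a)-\sum_i g_i^*(a_i),\qquad (g_i^*)'(a_i)=t_i,\qquad (g_i^*)''(a_i)=1/g_i''. \tag{2.4}$$

Each $g_i^*$ is smallest at zero, so $\Phi\le-\sum g_i^*(0)$ wherever $Q(a)=0$. At $a=(\eta,0,\dots,0)$ with small $\eta>0$, the value of $\Phi$ exceeds this number by $\eta-O(\eta^2)$. Hence $q=Q(a)$ is positive at the maximizer.

There $Q$ is smooth, with gradient $s=Aa/q$ and Hessian $(A-ss^{\mathsf T})/q$, and $\langle a,s\rangle=q$. Let $I=\{i:|t_i|<1\}$. The first order conditions are

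$$s_i=t_i\quad(i\in I),\qquad t_i(s_i-t_i)\ge0\quad(i\notin I). \tag{2.5}$$

The second order condition in the variables $a_i$, $i\in I$, says that every eigenvalue of

$$H=\Big(\sqrt{g_i''g_j''}\,(A_{ij}-s_is_j)\Big)_{i,j\in I}$$

is at most $q$.

We claim that $H$ has at most $n$ positive eigenvalues. It suffices to prove this for $A-ss^{\mathsf T}$. Suppose that this matrix is positive definite on a subspace $V$. Since $(A-ss^{\mathsf T})a=0$, we have $a\notin V$, and for $v\in V$ and $\lambda\in\mathbb R$,

$$(v+\lambda a)^{\mathsf T}A(v+\lambda a)=v^{\mathsf T}(A-ss^{\mathsf T})v+(\langle s,v\rangle+\lambda q)^2.$$

Thus $A$ is positive definite on $V\oplus\mathbb Ra$, which gives $\dim V\le n$ and proves the claim. Taking the trace of $H$ and using (2.5), we obtain

$$\sum_{i=1}^N(1-t_i^2)g_i''=\operatorname{tr}H\le nq. \tag{2.6}$$

The indices outside $I$ contribute zero to this sum. In particular, (2.6) also holds when $I$ is empty.

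Now differentiate $\Phi$ in $\tau$ with $t$ fixed:

$$\partial_\tau\Phi=\sum_i\big(Lg_i+(s_i-t_i)(Lg_i)'\big).$$

For $i\notin I$, equations (2.1) and (2.5) give

$$(s_i-t_i)(Lg_i)'=-(n+2)t_i(s_i-t_i)g_i''-n(s_i-t_i)a_i\le-n(s_i-t_i)a_i.$$

For $i\in I$ the two ends of this inequality are zero. Therefore, by (2.6),

$$\partial_\tau\Phi\le\sum_i\big((1-t_i^2)g_i''-nt_ia_i-n(s_i-t_i)a_i\big)=\sum_i(1-t_i^2)g_i''-nq\le0.$$

Lemma 2.1 now yields

$$\sum_i(e^{\tau L}f_i)(0)=\Phi(\tau,0)\le\max\Phi(0,\cdot).$$

By (2.4), the last quantity is at most the right side of (2.3). Let $\tau\to\infty$ and apply Lemma 2.2. □

### (*c*) *Matrices with Small Off-diagonal Entries*

For $0\le\varepsilon<1$ define

$$F_\varepsilon(t)=\frac{(t^2-\varepsilon)_+}{1-\varepsilon},\qquad R_n(\varepsilon)=E[F_\varepsilon(T)].$$

It is well known that a matrix close to the identity in every entry has large rank; see Alon (2009). The next theorem is a weighted statement of this kind about the number of positive eigenvalues.

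**Theorem 2.4.** *Let $\varepsilon_1,\dots,\varepsilon_N\in[0,1)$. Let $A$ be a real symmetric matrix with unit diagonal and $|A_{ij}|\le\sqrt{\varepsilon_i\varepsilon_j}$ for $i\ne j$. If $A$ has at most $n+1$ positive eigenvalues, then*

$$\sum_{i=1}^N R_n(\varepsilon_i)\le1.$$

*Proof.* By Theorem 2.3 it suffices to show that $Q(a)-\sum F_{\varepsilon_i}^*(a_i)\le1$ for all $a$. This is clear for $a=0$. For $a\ne0$ put

$$v=\Big(\sum_i(1-\varepsilon_i)a_i^2\Big)^{1/2},\qquad b=\sum_i\sqrt{\varepsilon_i}\,|a_i|,\qquad p=\sqrt{v^2+b^2}.$$

The assumption on the entries gives $Q(a)\le p$. The numbers

$$u_i=\frac{(1-\varepsilon_i)|a_i|+b\sqrt{\varepsilon_i}}{p}$$

satisfy $\sum|a_i|u_i=p$. By the Cauchy–Schwarz inequality with the unit vector $(v/p,b/p)$,

$$u_i^2\le\frac{(1-\varepsilon_i)^2a_i^2}{v^2}+\varepsilon_i\le1.$$

Hence $\sum F_{\varepsilon_i}(u_i)\le\sum(1-\varepsilon_i)a_i^2/v^2=1$, and

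$$\sum_iF_{\varepsilon_i}^*(a_i)\ge\sum_i\big(|a_i|u_i-F_{\varepsilon_i}(u_i)\big)\ge p-1\ge Q(a)-1.\qquad\square$$

We need two lower bounds for $R_n$. Put $\gamma_n=n(n+2)\beta_n/4$, which is of order $n^{3/2}$.

**Lemma 2.5.** *For $0\le\varepsilon<1$,*

$$R_n(\varepsilon)\ge\frac1{n+1}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{n/2}, \tag{2.7}$$

*with equality only at $\varepsilon=0$. Moreover,*

$$R_n(\varepsilon)\ge\gamma_n^{-1}(1-\varepsilon)^{n/2}. \tag{2.8}$$

*Proof.* Let $\nu=n/2$ and

$$\varphi(\varepsilon)=E[(T^2-\varepsilon)_+]-\frac{(1-\varepsilon)^{\nu+1}(1+\varepsilon)^{-\nu}}{n+1}.$$

This function is continuously differentiable on $[0,1]$. Both $\varphi$ and $\varphi'$ vanish at both endpoints; at zero we use $E[T^2]=1/(n+1)$ and $2\nu+1=n+1$. On $(0,1)$,

$$\varphi''(\varepsilon)=\frac{(1-\varepsilon)^{\nu-1}}{(1+\varepsilon)^{\nu+2}}\left(\frac{(1+\varepsilon)^{\nu+2}}{\beta_n\sqrt\varepsilon}-\frac{n(n+2)}{n+1}\right).$$

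The expression in parentheses is strictly decreasing for $\varepsilon<1/(n+3)$ and strictly increasing afterwards. So $\varphi''$ has at most two zeros.

If $\varphi$ vanished in $(0,1)$, Rolle's theorem would give four zeros of $\varphi'$ in $[0,1]$, counting the endpoints, and hence three zeros of $\varphi''$. Thus $\varphi$ has constant sign on $(0,1)$. The sign is positive because $\varphi''>0$ near zero. This proves (2.7).

For (2.8), use $y^{-1/2}\ge1$ to get

$$E[(T^2-\varepsilon)_+]\ge\frac1{\beta_n}\int_\varepsilon^1(y-\varepsilon)(1-y)^{\nu-1}dy=\frac{(1-\varepsilon)^{\nu+1}}{\beta_n\nu(\nu+1)}.\qquad\square$$

## 3. Samples of Given Diameter

In this section $(\rho_{ij})$ is a symmetric $M\times M$ matrix with zero diagonal and entries in $[0,1]$. We denote by $r_{i,k}$ the $k$-th smallest off-diagonal entry of row $i$, and we put

$$G_{ij}=1-\rho_{ij}^2.$$

For Theorem 1.1 we shall take $\rho_{ij}=|x_i-x_j|/D$, so that $r_{i,k}=d_{i,k}/D$.

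The dependence on $k$ is handled by greedy coloring in order of radius, a standard device for graphs defined by balls.

**Lemma 3.1.** *The indices can be divided into at most $k$ classes so that $\rho_{ij}\ge\max(r_{i,k},r_{j,k})$ whenever $i\ne j$ are in the same class.*

*Proof.* Number the indices so that $r_{1,k}\le\dots\le r_{M,k}$, and assign them to $k$ classes in this order. For each $i$, at most $k-1$ indices $j\ne i$ satisfy $\rho_{ij}<r_{i,k}$. So we can place $i$ in a class that does not yet contain any of them. Every earlier member $j$ of that class satisfies $\rho_{ij}\ge r_{i,k}\ge r_{j,k}$. □

**Lemma 3.2.** *Suppose that $G$ has at most $n+1$ positive eigenvalues. Let $J$ be a set of indices, and let $r_i\in(0,1]$, $i\in J$, satisfy $\rho_{ij}\ge\max(r_i,r_j)$ for distinct $i,j\in J$. Then*

$$\frac1{n+1}\sum_{i\in J}r_i^n\le\sum_{i\in J}R_n\Big(\frac{1-r_i^2}{1+r_i^2}\Big)\le1. \tag{3.1}$$

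*The first inequality is strict unless every $r_i$ equals $1$.*

*Proof.* Put $e_i=1-r_i^2$. For distinct $i,j\in J$,

$$0\le G_{ij}\le\min(e_i,e_j)\le\sqrt{e_ie_j}.$$

We center this range at zero by setting

$$A_{ij}=\frac{2G_{ij}-\sqrt{e_ie_j}}{\sqrt{(2-e_i)(2-e_j)}},\qquad i,j\in J.$$

Then $A_{ii}=1$, and $|A_{ij}|\le\sqrt{\varepsilon_i\varepsilon_j}$ for $i\ne j$, where

$$\varepsilon_i=\frac{e_i}{2-e_i}=\frac{1-r_i^2}{1+r_i^2}.$$

The matrix $A$ arises from $2G$ by passing to a principal submatrix, subtracting a positive semidefinite matrix and applying a diagonal congruence. None of these steps increases the number of positive eigenvalues. Theorem 2.4 therefore gives the second inequality in (3.1). The first, with its case of equality, is (2.7), because $(1-\varepsilon_i)/(1+\varepsilon_i)=r_i^2$. □

**Theorem 3.3.** *If $G$ has at most $n+1$ positive eigenvalues, then*

$$\sum_{i=1}^M r_{i,k}^n\le(n+1)k.$$

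*If equality holds, then $M=(n+1)k$, and each row of $(\rho_{ij})$ consists of $k$ zeros and $nk$ ones.*

*Proof.* Apply Lemma 3.2 to each class of Lemma 3.1, omitting the indices with $r_{i,k}=0$, and add the results.

Suppose that equality holds. By the last assertion of Lemma 3.2, every $r_{i,k}$ is $0$ or $1$. Thus $K=\{i:r_{i,k}=1\}$ has $(n+1)k$ elements. For $i\in K$, row $i$ of $G$ has at most $k$ nonzero entries, all in $[0,1]$. So the eigenvalues of the principal submatrix $G_K$ are at most $k$.

At most $n+1$ of these eigenvalues are positive, and their total sum is $\operatorname{tr}G_K=(n+1)k$. Hence $n+1$ of them equal $k$ and the others vanish. It follows that $G_K^2=kG_K$, and in particular

$$\sum_{j\in K}G_{ij}^2=k\qquad(i\in K).$$

Each row of $G$ indexed by $K$ therefore has exactly $k$ ones, all in columns of $K$, and zeros elsewhere. If there were an index outside $K$, then $G$ would contain the principal submatrix $G_K\oplus(1)$, which has $n+2$ positive eigenvalues. So $K$ contains every index. □

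*Proof of Theorem 1.1.* Take $\rho_{ij}=|x_i-x_j|/D$. Expanding the squares shows that $c^{\mathsf T}Gc=0$ whenever $\sum c_i=0$ and $\sum c_ix_i=0$. These conditions define a subspace of codimension at most $n+1$, so $G$ has at most $n+1$ positive eigenvalues. Theorem 3.3 gives (1.2).

In the case of equality, every point occurs exactly $k$ times, there are $n+1$ different points, and their mutual distances equal $D$. Conversely, such a sample has $d_{i,k}=D$ for all $i$. The bound on $\delta_{M,k,\alpha}$ follows from Jensen's inequality. □

**Corollary 3.4.** *Consider a sample of geodesic diameter at most $D>0$, and measure $d_{i,k}$ geodesically. In $n$-dimensional hyperbolic space of curvature $-1$,*

$$\sum_{i=1}^M\sinh^n(d_{i,k}/2)\le(n+1)k\,\sinh^n(D/2).$$

*On the unit sphere $S^n$ the same inequality holds with $\sin$ in place of $\sinh$, provided that $D\le\pi/2$. In both cases, $k$ copies of the vertices of a regular simplex with edge length $D$ give equality.*

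*Proof.* Let $\ell_{ij}$ be the geodesic distances. In hyperbolic space take $\rho_{ij}=\sinh(\ell_{ij}/2)/\sinh(D/2)$, so that

$$G_{ij}=\frac{\cosh D-\cosh\ell_{ij}}{\cosh D-1}.$$

In the hyperboloid model the points are $(z_i,y_i)\in\mathbb R\times\mathbb R^n$, with $\cosh\ell_{ij}=z_iz_j-\langle y_i,y_j\rangle$. Hence $c^{\mathsf T}Gc\le0$ when $\sum c_i=0$ and $\sum c_iy_i=0$.

On the sphere take $\rho_{ij}=\sin(\ell_{ij}/2)/\sin(D/2)$, so that

$$G_{ij}=\frac{\langle x_i,x_j\rangle-\cos D}{1-\cos D}.$$

Since $\cos D\ge0$, we have $c^{\mathsf T}Gc\le0$ when $\sum c_ix_i=0$. In both cases the subspace has codimension at most $n+1$, and Theorem 3.3 applies. □

## 4. Samples in a Ball

For Theorem 1.2 an ordinary average over the sphere suffices. The next lemma is a variant of the argument of Rankin (1955), adapted to unequal separations.

**Lemma 4.1.** *Let $x_1,\dots,x_N$ lie in the closed unit ball of $\mathbb R^n$, and let $r_i>0$ satisfy $|x_i-x_j|\ge\max(r_i,r_j)$ for $i\ne j$. With $\varepsilon_i=(1-r_i^2/2)_+$, we have*

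$$\sum_{i=1}^N R_n(\varepsilon_i)\le2.$$

*Proof.* Lift the points to $v_i=(x_i,\sqrt{1-|x_i|^2})\in S^n$. Distances do not decrease, so $\langle v_i,v_j\rangle\le\min(\varepsilon_i,\varepsilon_j)\le\sqrt{\varepsilon_i\varepsilon_j}$ for $i\ne j$.

Fix $y\in S^n$ and put $t_i=\langle y,v_i\rangle$. Let the following sums run over the indices with $t_i>\sqrt{\varepsilon_i}$, and set

$$w_i=\sqrt{t_i^2-\varepsilon_i},\qquad c_i=\frac{w_i}{1-\varepsilon_i},\qquad b=\sum c_i\sqrt{\varepsilon_i},\qquad S=\sum F_{\varepsilon_i}(t_i).$$

Then $S=\sum c_iw_i=\sum(1-\varepsilon_i)c_i^2$. The planar vectors $c_i(w_i,\sqrt{\varepsilon_i})$ have lengths $c_it_i$ and sum $(S,b)$. Therefore

$$S^2+b^2\le\Big(\sum c_it_i\Big)^2\le\Big|\sum c_iv_i\Big|^2\le S+b^2,$$

which gives $S\le1$. When $y$ is uniform on $S^n$, index $i$ contributes $R_n(\varepsilon_i)/2$ to the mean of $S$. □

A set of diameter $\sqrt2$ lies in a unit ball by Jung's theorem. Lemmas 3.1 and 4.1 and inequality (2.8) thus give (1.2) with $2\gamma_n$ in place of $n+1$. This is the factor of order $n^{3/2}$ mentioned in the introduction.

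*Proof of Theorem 1.2.* By scaling and Lemma 3.1, it suffices to prove that

$$\sum_{i=1}^N r_i^n\le2^{n+1} \tag{4.1}$$

under the hypotheses of Lemma 4.1, when $n\ge9$ and all $r_i\le2$. We use induction on $N$. The cases $N\le2$ are trivial, so let $N\ge3$ and write $\sigma_i=r_i^2/2$.

Suppose first that some $\sigma_i$ is at least $7/6$, say $\sigma_1=1+b$ with $1/6\le b\le1$. For $j\ne1$ we have $\langle x_1,x_j\rangle\le-b$, and hence $|x_j+bx_1|^2\le1-b^2$. So the remaining points lie in a ball of radius $\sqrt{1-b^2}$. There are at least two of them, so their radii $r_j$ do not exceed the diameter of this ball. The induction hypothesis, after rescaling, gives

$$2^{-n-1}\sum_i r_i^n\le\frac12\Big(\frac{1+b}2\Big)^{n/2}+(1-b^2)^{n/2}\le\frac{(1+b)^4}{32}+\frac1{1+4b^2}.$$

The right side is at most $1$ exactly when $(1+b)^4(4+b^{-2})\le128$. The function on the left of this last inequality is convex, being a positive combination of integer powers of $b$. It is less than $75$ at $b=1/6$ and equals $80$ at $b=1$. This proves (4.1) in the first case.

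Now suppose that all $\sigma_i<7/6$. If $\sigma_i\le1$, then $\sigma_i^{n/2}\le\gamma_nR_n(\varepsilon_i)$ by (2.8). Otherwise $\varepsilon_i=0$, and $\sigma_i^{n/2}\le(n+1)(7/6)^{n/2}R_n(\varepsilon_i)$.

Both coefficients are at most $2^{n/2}$ for $n\ge9$. For the first, this follows from

$$\gamma_9=\frac{3465\pi}{512}<22<2^{9/2},\qquad\gamma_{10}=\frac{512}{21}<2^5,\qquad\frac{\gamma_{n+2}}{\gamma_n}=\frac{n+4}{n+1}<2.$$

For the second, we have $(12/7)^{9/2}>10$ and $\sqrt{12/7}>(n+2)/(n+1)$. Lemma 4.1 now yields

$$\sum_i r_i^n=2^{n/2}\sum_i\sigma_i^{n/2}\le2^n\sum_iR_n(\varepsilon_i)\le2^{n+1}.$$

Finally, $k$ copies of each endpoint of a diameter have $d_{i,k}=D$. The unit cube lies in a ball of diameter $\sqrt n$ and contains such a pair of endpoints. □

## 5. Discussion

### (*a*) *Possible Improvements*

A large sample size allows little improvement of (1.2). For any $M>(n+1)k$, place $k$ points at each of $n$ vertices of a regular simplex and all the others at the last vertex. The sum is then $nkD^n$. For $\alpha<n$ and large $M$, on the other hand, Theorem 3.1 of Liitiäinen *et al.* (2008) gives a better constant than the Jensen consequence in Theorem 1.1.

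Those authors also ask whether independence of the sample permits better bounds. For (1.2), it cannot lower the factor $n+1$ uniformly in $k$. Fix $0<\eta<1/2$ and, for large $k$, draw $M=\lfloor(1-\eta)(n+1)k\rfloor$ points independently and uniformly from the vertices of the simplex. The number of other points at the vertex of $x_1$ has mean at most $(1-\eta)k$ and variance at most $k$. Chebyshev's inequality gives

$$E\Big[\sum_{i=1}^M d_{i,k}^n\Big]\ge M\Big(1-\frac1{\eta^2k}\Big)D^n.$$

By continuity, this expectation is approached by densities concentrated near the vertices of the solid simplex.

In the $l^p$-norm with large $p$, an exponential factor is unavoidable. A Hamming ball of radius $n/16$ contains at most $2^{0.34n}$ vertices of the cube. A greedy choice therefore gives at least $2^{0.66n}$ vertices that differ pairwise in at least $n/16$ coordinates. The optimal factor in (1.1) is thus at least $2^{(0.66-4/p)n}$, which grows exponentially for $p\ge7$.

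Theorem 1.2 needs some restriction on the dimension. An inscribed regular triangle gives the factor $9/4$ for $n=2$, and an inscribed regular tetrahedron gives $4(2/3)^{3/2}>2$ for $n=3$. We have not determined the best factor for a ball when $2\le n\le8$.

### (*b*) *Applications*

Since Theorem 1.1 is deterministic, it applies to dependent data. For any exchangeable sample from a Euclidean set of diameter $D$, it gives

$$E[d_{1,k}^\alpha]\le D^\alpha\Big(\frac{(n+1)k}{M}\Big)^{\alpha/n},\qquad0<\alpha\le n.$$

Such moments control the bias of nearest neighbor estimators of Lipschitz functions. For fixed $\alpha$, the factor $(n+1)^{\alpha/n}$ tends to $1$ as the dimension grows, whereas (1.1) gives $2^\alpha$.

The method also bounds the size of a finite packing. Suppose that the largest distance among $N\ge2$ distinct points of $\mathbb R^n$ is $\kappa$ times the smallest. Taking $r_i=1/\kappa$ in (3.1) and using (2.8), we obtain

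$$N\le\min\left\{(n+1)\kappa^n,\ \gamma_n\Big(\frac{1+\kappa^2}2\Big)^{n/2}\right\}.$$

This is exact at $\kappa=1$. For each fixed $\kappa$ it is exponentially smaller in $n$ than the volume bound $(1+\kappa)^n$.

## 6. References

Alon, N. 2009 Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 3–15.

Balogh, J., Clemen, F. C. & Dumitrescu, A. 2024 On a traveling salesman problem for points in the unit cube. arXiv:2310.02839.

Blichfeldt, H. F. 1929 The minimum value of quadratic forms, and the closest packing of spheres. *Math. Ann.* 101, 605–608.

Bollobás, B. & Meir, A. 1992 A travelling salesman problem in the $k$-dimensional unit cube. *Oper. Res. Lett.* 11, 19–21.

Carlen, E. A., Lieb, E. H. & Loss, M. 2004 A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14, 487–520.

Gordeev, A. 2026 Bollobás–Meir TSP conjecture holds asymptotically. arXiv:2603.22010.

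Jung, H. 1901 Ueber die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.* 123, 241–257.

Liitiäinen, E., Lendasse, A. & Corona, F. 2008 Bounds on the mean power-weighted nearest neighbour distance. *Proc. R. Soc. A* 464, 2293–2301.

Lim, T. & McCann, R. J. 2019 Isodiametry, variance, and regular simplices from particle interactions. arXiv:1907.13593.

Pinelis, I. 2019 Exact upper bound on the sum of squared nearest-neighbor distances between points in a rectangle. arXiv:1904.11427.

Rankin, R. A. 1955 The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 139–144.

Xia, Y. & Liu, H.-Y. 2009 On the interpoint distance sum inequality. *J. Inequal. Pure Appl. Math.* 10(3), Article 74.
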